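# Compacting Two-Layer Binary Neural Networks to the Information-Theoretic Limit

Claude

*Autonomous unpublished manuscript*

## Abstract

Sub-bit methods shrink a Binary Neural Network (BNN) by drawing its kernels from a small codebook. We ask how much of a network's behaviour *any* method can preserve under a given storage budget. For wide two-layer networks whose kernels are independent draws from a given distribution, we find the exact asymptotic optimum, both for the squared error of the logit and for the probability of changing the predicted label. The lower bound covers every compressor, including distillation into an arbitrary architecture. It is matched in polynomial time by combining codeword selection, filter pruning and a low-degree shortcut. The result holds for every centred distribution of binary $3\times3$ kernels under the sign activation, at all polynomial widths outside a discrete set of critical scales. It shows that every kernel distribution has a smallest useful bit-width, below which one should remove filters instead of shrinking the codebook. For uniform kernels, this bit-width is exactly one.

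## 1. Introduction

A BNN spends one bit on each weight. Wang et al. [1] spend less. Starting from the observation that trained binary kernels concentrate on a few codewords [2], their method Sparks selects a sub-codebook and stores one index per kernel. On ImageNet it loses little accuracy at 0.56 bits per weight, and a larger sub-bit model can outperform a smaller 1-bit model of similar storage.

These experiments leave three questions open. How does the kernel histogram determine the attainable compression? Should a fixed budget go to many coarse filters or to a few exact ones? Could a different representation, which does not store the filters individually, do much better?

The last question is the main obstacle. A network adds its neurons together, so a compressor only has to describe their sum. It may merge neurons, encode combinations of filters, or discard the architecture. Lower bounds for reconstructing the weights therefore do not apply.

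We answer all three questions for a two-layer network with $k$ filters and $C$ input channels, whose kernels are drawn independently from a histogram $\mu$. At $r$ bits per kernel, the smallest squared error tends to

$$D(r)=g(1)-\Gamma(r),\qquad \Gamma=\text{least concave majorant of } r\mapsto g(q(r)).$$

Here $1-q(r)$ is Shannon's distortion-rate function of a *single kernel*, and $g$ is an explicit power series determined by the activation and the width. We also determine the smallest probability of changing the label. For example, take binary inputs, uniform binary weights, sign activations and $1\ll k\ll C^2$. The best description with $R\in(0,1]$ bits per weight disagrees with the network on a fraction

$$\frac1\pi\arcsin\sqrt{\Big(1-\frac2\pi\Big)(1-R)}+o(1)$$

of the inputs.

The main new tool is an information inequality showing that neurons gain nothing from being encoded jointly (Lemma 2). It needs no Gaussianity or rotational symmetry of the weights, which is what allows binary and clustered kernels. The scheme is described in §3.2 and its optimality in §3.3. Consequences for BNNs are in §4, and all proofs are in the Appendix.

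## 2. Related Work

**Compacting BNNs.** SNN [2] and Sparks [1] restrict kernels to a learnt subset, while FleXOR [3] expands short codes into binary weights. These works give training methods and measurements, without lower bounds. Kuzmin et al. [4] compare pruning with quantization, but do not bound other compressors.

**Limits of model compression.** The closest work is by Gao et al. [5], who posed model compression as a rate-distortion problem for the network output. They solve it for linear regression with Gaussian weights. For a ReLU unit, they prove optimality within prescribed classes of compressors. Isik et al. [6] justify pruning through a weight-space distortion that upper bounds the output error, so their converse concerns that surrogate. Recent results [7, 8] give conditions under which wide networks can be compressed. We know of no published result that identifies the output-level optimum of a wide BNN.

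**Techniques.** Separating Hermite degrees according to a polynomial scale follows Ghorbani et al. [9]. That high entrywise powers of an overlap matrix should be essentially diagonal is an ansatz in the replica analysis of Bayesian learning by Barbier et al. [10]. A related reduction from matrix to scalar overlaps appears in matrix factorization [11]. Those works study a given observation model, whereas we must handle every encoder. We also borrow the device of revealing a few random coordinates [12], Marton's coupling [13], and Maurey's averaging of independent copies [14].

## 3. Optimal Kernel Compaction

We first formulate the problem. We then describe a compressor, show that it cannot be improved, and discuss its cost. Information is measured in bits, and limits are taken as $C\to\infty$.

### 3.1. Compaction under a Storage Budget

**The network.** Fix a kernel size $K$ and a finitely supported distribution $\mu$ on $\mathbb R^{K^2}$. For $X\sim\mu$, assume $\mathbb EX=0$ and $\mathbb E|X|^2=1$. Let $N$ be the support size, $H$ the entropy, and $B=\max|X|$. We call $\mu$ *binary* if it is supported on $\{\pm1/K\}^{K^2}$.

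The filters are $w_j=C^{-1/2}(X_{j1},\dots,X_{jC})$ with i.i.d. kernels $X_{jc}\sim\mu$, and $W=(w_1,\dots,w_k)$. On one receptive field $x\in\mathbb R^{K^2C}$, the logit is

$$f(x)=\frac1{\sqrt k}\sum_{j=1}^k a_j\,\sigma(\langle w_j,x\rangle),\qquad a_j\in\{\pm1\},\quad \sum_j a_j=0,$$

and the label is $\operatorname{sign}f(x)$. The signs $a_j$ are fixed. The activation $\sigma$ is almost everywhere continuous and has polynomial growth.

The input is independent of $W$. Its entries are i.i.d. from a fixed law with mean zero, variance one and all moments finite, such as uniform $\pm1$. A covariance $\Sigma$ inside each $K\times K$ patch is modelled by replacing $X$ with a normalized $\Sigma^{1/2}X$. For functions of $x$, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2$ of the input law.

**The compressor.** An encoder maps $W$, possibly at random, to a message $S$ with at most $2^{rkC}$ values. The bit-width is thus $R=r/K^2$. A decoder maps $S$ to an arbitrary function $\hat f_S$ or classifier $\hat y_S$. Both know $\mu$, $\sigma$ and the $a_j$, and their computation is unlimited. Define

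$$D_C(r)=\inf\,\mathbb E\|f-\hat f_S\|^2,\qquad \mathcal E_C(r)=\inf\,\mathbb P\big(\hat y_S(x)\ne\operatorname{sign}f(x)\big).$$

**The width.** Expand $\sigma=\sum_{\ell\ge0}c_\ell h_\ell$ in orthonormal Hermite polynomials. A tensor of order $\ell$ has $\Theta(C^\ell)$ entries, while the budget is $\Theta(kC)$ bits. We therefore call a degree $\ell\ge1$ with $c_\ell\neq0$ *cheap* if $k/C^{\ell-1}\to\infty$, and *expensive* if $k/C^{\ell-1}\to0$.

We assume that $k\to\infty$, that every such degree is cheap or expensive, and that some degree is expensive. In particular, $k$ is at most polynomial in $C$. Let $p\ge2$ be the smallest expensive degree, and put

$$V=\sum_{\ell\ge1}c_\ell^2,\qquad g(t)=\sum_{\ell\ge p}c_\ell^2t^\ell,\qquad g_L(t)=\sum_{\ell=p}^{L}c_\ell^2t^\ell.$$

For $\sigma=\operatorname{sign}$ and $k\ll C^2$, we have $V=1$, $p=3$ and $g(t)=\frac2\pi(\arcsin t-t)$.

**The histogram.** The distribution $\mu$ enters through

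$$q(r)=\sup\big\{\mathbb E\,|\mathbb E[X\mid Z]|^2:\ I(X;Z)\le r\big\}.$$

This function is continuous, concave and nondecreasing, with $q(0)=0$ and $q(H)=1$ [15, Ch. 10]. Let $\Gamma$ be the least concave majorant of $g\circ q$ on $[0,\infty)$.

**Property 1.** *The ratio $g(q(r))/r$ has a smallest maximizer $r_*\in(0,H]$. For $0<r<r_*$,*

$$\Gamma(r)=\frac r{r_*}\,g(q(r_*))>g(q(r)).$$

### 3.2. Compaction via Selection and Pruning

For a symmetric tensor $T$ of order $\ell$, let

$$J_\ell(T)(x)=\frac1{\sqrt{\ell!}}\sum_{i_1,\dots,i_\ell\text{ distinct}}T_{i_1\dots i_\ell}\,x_{i_1}\cdots x_{i_\ell}.$$

Consider filters of the form $v_j=\mathbb E[w_j\mid Z_j]$, where the pairs $(w_j,Z_j)$ are independent over $j$. This includes $v=w$. Set

$$T_\ell(v)=\frac1{\sqrt k}\sum_j a_j\big(v_j^{\otimes\ell}-\mathbb Ev_j^{\otimes\ell}\big),\qquad F_\ell(v)=J_\ell(T_\ell(v)).$$

**Lemma 1.**

*(a) For each $L$, $\ \limsup\mathbb E\|f-\sum_{\ell=1}^Lc_\ell F_\ell(w)\|^2\le\sum_{\ell>L}c_\ell^2$.*

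*(b) Different degrees are orthogonal. For $u,u'\in\{w,v\}$,*

$$\langle F_\ell(u),F_\ell(u')\rangle-\frac1k\sum_j\mathbb E\langle u_j,u_j'\rangle^\ell\to0\quad\text{in }L^1.$$

*In particular, $\|f\|^2\to V$ in $L^1$.*

*(c) Take a fixed number of random functions, each distributed as $f$ or as some $F_\ell(v)$, coupled arbitrarily but independently of $x$. Consider their joint law under $x$. Its bounded-Lipschitz distance from the centred Gaussian whose covariance is their Gram matrix tends to zero in probability.*

The compressor has three parts.

1. **Allocation.** Choose $\lambda,r_1,r_2$ with $\lambda r_1+(1-\lambda)r_2<r$ such that $\lambda g(q(r_1))+(1-\lambda)g(q(r_2))$ is close to $\Gamma(r)$. Divide the filters into groups of asymptotic proportions $\lambda$ and $1-\lambda$, each with $\sum a_j=0$. A group with rate zero is pruned.
2. **Selection.** In group $i$, quantize blocks of $t$ kernels with one shared codebook, and decode each index by the centroid of its cell. By Shannon's theorem [15], a sufficiently large constant $t$ gives a rate arbitrarily close to $r_i$ and an explained variance $q_i$ arbitrarily close to $q(r_i)$. Leftover channels are set to zero. Call the decoded filters $\hat w_j$.
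3. **Shortcut.** Store $T_\ell(w)$ for each cheap degree, to vanishing error.

Up to the rounding in the last step, the decoder outputs

$$f^*=\sum_{1\le\ell<p}c_\ell F_\ell(w)+\sum_{\ell=p}^Lc_\ell F_\ell(\hat w),\tag{1}$$

where $L$ is a large constant. The predicted label is the sign of this output.

### 3.3. Optimality among All Compressors

A cubic term in $g$ requires one condition on the pair $(\mu,\sigma)$:

$$\frac{2}{3q(r)}\,g(q(r))\le\Gamma(r)\quad\text{whenever }0<q(r)<\tfrac23.\tag{2}$$

In §4 we prove that it always holds for binary $3\times3$ kernels with the sign activation. The statements below assume

$$p\ge4,\qquad\text{or}\qquad p=3\text{ and (2) holds}.\tag{A}$$

An encoder can make its estimates of different filters correlated, and these correlations help to predict the sum of the neurons. The next lemma shows that they never repay their cost in bits.

**Lemma 2.** *Assume (A). Let $S$ be finitely valued with $I(W;S)\le rkC$. Put $m_j=\mathbb E[w_j\mid S]$ and $Q_{ij}=\mathbb E\langle m_i,m_j\rangle$. Then, for all $k$ and $C$,*

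$$\frac1k\sum_{i,j}g(|Q_{ij}|)\le\Gamma(r).$$

Posterior means alone do not describe a general compressor. For instance, a message may reveal all filters while hiding their order. The following lemma handles arbitrary messages.

**Lemma 3.** *Assume (A), and let $S$ take at most $2^{rkC}$ values. Draw $W,W'$ independently from the posterior given $S$, with logits $f,f'$. For every $\delta>0$,*

$$\mathbb P\big(\langle f,f'\rangle>V-g(1)+\Gamma(r)+\delta\big)\to0.$$

**Theorem 1.** *Assume (A), and put $D(r)=g(1)-\Gamma(r)$. For every $r>0$,*

$$\lim D_C(r)=D(r),\qquad \lim\mathcal E_C(r)=\frac1\pi\arcsin\sqrt{D(r)/V}.$$

*The compressor of §3.2 attains both limits to within any fixed accuracy.*

By Property 1, an optimal compressor with budget $r<r_*$ keeps a fraction $r/r_*$ of the filters at rate $r_*$. Thus $r_*/K^2$ is the smallest useful bit-width.

### 3.4. Complexity Analysis

**Storage.** The indices use at most $(r-\delta)kC$ bits for some $\delta>0$. The codebooks have constant size, and the shortcut uses $o(kC)$ bits. For the sign activation with $k\ll C^2$, the shortcut is one linear filter.

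**Computation.** At fixed accuracy, selection takes $O(kC)$ time and the shortcut takes polynomial time. Up to a vanishing $L^2$ error, the second sum in (1) is a two-layer network with filters $\hat w_j$. Its activation in an unpruned group $i$ is $z\mapsto\sum_{\ell=p}^Lc_\ell q_i^{\ell/2}h_\ell(z/\sqrt{q_i})$. Its pre-activations can be computed by the table lookups of [1].

## 4. Results for Binary Networks

In this section $\sigma=\operatorname{sign}$, so the critical widths are $k\asymp C^2,C^4,\dots$. With $H_2$ the binary entropy, define the increasing convex function

$$\Psi(q)=1-H_2\Big(\frac{1-\sqrt q}2\Big)=\frac1{\ln2}\sum_{n\ge1}\frac{q^n}{2n(2n-1)}.$$

**Property 2.** *Assumption (A) holds for every centred distribution of binary $3\times3$ kernels.*

The limit for any such histogram is therefore computable from a rate-distortion problem on 512 source symbols.

### 4.1. Comparison of Pruning and Selection

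**Corollary 1.** *Let $\mu$ be uniform on binary kernels of any size $K$. Then (A) holds, $r_*=K^2$, and $D(r)=g(1)(1-R)$ for $0<R\le1$. For $k\ll C^2$, we have $g(1)=1-2/\pi$.*

For $k\ll C^2$, the optimal compressor keeps a set $\mathcal K$ of about $Rk$ filters exactly and merges the others into one linear filter:

$$\hat f(x)=\frac1{\sqrt k}\sum_{j\in\mathcal K}a_j\operatorname{sign}\langle w_j,x\rangle+\sqrt{\frac2{\pi k}}\,\Big\langle\sum_{j\notin\mathcal K}a_jw_j,\ x\Big\rangle.$$

The table evaluates the limiting label disagreement at three bit-widths used in [1]. Its second row is the scheme of §3.2 with $r_1=r_2$, including the shortcut.

| Bit-width $R$ | 7/9 | 6/9 | 5/9 |
|---|---|---|---|
| Optimum over all compressors | 9.2% | 11.3% | 13.2% |
| Same bit-width for all filters | 16.7% | 18.3% | 19.3% |

### 4.2. Effect of Clustering

Clustering can reverse this comparison. Start from the all-plus or all-minus $3\times3$ kernel with equal probability, and flip each entry independently with probability $0.05$. Let the patches have covariance $\Sigma=(I+\mathbf 1\mathbf 1^\top)/2$, and let $k\ll C^2$.

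Revealing the initial sign costs at most one bit and gives $q(1)\ge36.45/38.16>0.955$. At one bit per kernel, selection therefore recovers at least $g(0.955)>0.55\,g(1)$ of the expensive part. Since $H\ge9H_2(0.05)>2.57$, pruning with lossless entropy coding recovers only $g(1)/H<0.39\,g(1)$. In this model, the benefit of sub-bit selection thus depends on structure of the kind observed in [1, 2].

## 5. Conclusion

We determined how accurately a wide two-layer BNN with independent kernels can be represented under a storage budget. The answer depends on the kernel histogram only through the distortion-rate function of one kernel. Selection, pruning and a low-degree shortcut together attain it, and no other representation does better asymptotically.

## Appendix

## A. Proofs of the Statements

Implicit constants may depend on $\mu$, $\sigma$, the input law and fixed degrees.

### A.1. Proof of Property 1

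The variable $\langle y,X\rangle$ is centred and bounded by $B|y|$, so convexity gives $\mathbb Ee^{\langle y,X\rangle}\le\cosh(B|y|)$. By the variational formula for relative entropy, a law with mean $m$ has divergence from $\mu$ at least

$$\frac1{\ln 2}\sup_y\{\langle y,m\rangle-\ln\cosh(B|y|)\}=\Psi(|m|^2/B^2).$$

Applying this to posterior laws and using Jensen's inequality yields

$$r\ge\Psi(q(r)/B^2).\tag{3}$$

Hence $q(r)=O(r)$ and $g(q(r))=O(r^2)$. The ratio $g(q(r))/r$ is continuous, tends to zero at the origin, and strictly decreases for $r\ge H$. So $r_*$ exists. The line through the origin and $(r_*,g(q(r_*)))$ majorizes $g\circ q$ and is also a chord of it. It therefore equals $\Gamma$ on $[0,r_*]$. Strictness follows from the minimality of $r_*$. ∎

### A.2. Proof of Lemma 1

**(a)** Consider deterministic filters with $|w|\to1$, and put $P_m=\sum_i(w_ix_i)^m$. Since $|w|_\infty=O(C^{-1/2})$, the sum $P_1$ is asymptotically standard normal with bounded moments. Also $P_2\to1$ and $P_m\to0$ for $m\ge3$, in every $L^s$ with $s<\infty$. Compare the formal series

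$$\sum_\ell\frac{t^\ell J_\ell(w^{\otimes\ell})}{\sqrt{\ell!}}=\prod_i(1+tw_ix_i)=\exp\sum_{m\ge1}\frac{(-1)^{m-1}t^mP_m}m$$

with $\sum_\ell t^\ell h_\ell(z)/\sqrt{\ell!}=e^{tz-t^2/2}$. This gives $\|J_\ell(w^{\otimes\ell})-h_\ell(P_1)\|\to0$. By the central limit theorem and uniform integrability, the remainder

$$e(w)=\sigma(\langle w,\cdot\rangle)-c_0-\sum_{\ell=1}^Lc_\ell J_\ell(w^{\otimes\ell})$$

satisfies $\|e(w)\|^2\to\sum_{\ell>L}c_\ell^2$. Its norm is bounded over all possible filters, and $|w_j|\to1$ in probability. Because $\sum a_j=0$, the error in (a) equals $k^{-1/2}\sum_ja_j(e(w_j)-\mathbb Ee(w_j))$. Its second moment is at most $\mathbb E\|e(w_1)\|^2$.

**(b)** Conditional expectation gives $|v_j|\le B$, $|v_j|_\infty\le B/\sqrt C$, and $\mathbb E\langle v_j,z\rangle^2\le|z|^2/C$ for each fixed $z$. Thus two independent filters have inner product $O(C^{-1/2})$ in $L^2$. With $v_j^*$ an independent copy, it follows that $|\mathbb Ev_j^{\otimes\ell}|^2=\mathbb E\langle v_j,v_j^*\rangle^\ell\to0$.

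Let $Y_j,Y_j'$ be the centred tensor powers of $u_j,u_j'$. Then

$$\langle T_\ell(u),T_\ell(u')\rangle=\frac1k\sum_j\langle Y_j,Y_j'\rangle+\frac1k\sum_{i\ne j}a_ia_j\langle Y_i,Y_j'\rangle.\tag{4}$$

The first term has variance $O(1/k)$ and mean $k^{-1}\sum_j\mathbb E\langle u_j,u_j'\rangle^\ell+o(1)$. In the second, terms with different unordered index pairs are uncorrelated. Its second moment is therefore $O(\max_{i\ne j}\mathbb E\langle Y_i,Y_j'\rangle^2)=o(1)$.

Let $T^\circ$ be $T$ with all entries having a repeated index set to zero. Independence of the input entries gives $\langle J_\ell(T),J_\ell(T')\rangle=\langle T^\circ,T'^\circ\rangle$, and orthogonality across degrees. The bound on $|v_j|_\infty$ gives $\mathbb E|T_\ell(v)-T_\ell(v)^\circ|^2=O(1/C)$. This proves the displayed limit. The statement about $\|f\|^2$ follows from (a).

**(c)** We use two published results. Write $T\otimes_sT$ for the contraction over $s$ indices.

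- *Nualart–Peccati and Peccati–Tudor* [16, Thms. 5.2.7 and 6.2.3]. For Gaussian $x$, consider a vector of polynomials $J_\ell(T)$ of fixed degrees with convergent covariance. If $|T^\circ\otimes_sT^\circ|\to0$ for each component and all $1\le s<\ell$, then the vector converges to a centred Gaussian.
- *Invariance principle* [17]. For multilinear polynomials of bounded degree and variance whose largest influence tends to zero, the laws under our inputs and under Gaussian inputs have the same weak limits. The influence of $x_i$ is the sum of the squared coefficients of monomials containing $x_i$.

Expand $T_\ell(v)\otimes_sT_\ell(v)$ as in (4). The off-diagonal part tends to zero in $L^2$, because $|v_i^{\otimes\ell}\otimes_sv_j^{\otimes\ell}|=O(|\langle v_i,v_j\rangle|)$. The diagonal part has variance $O(1/k)$. Its mean tends to zero, because

$$\big|\mathbb E\,|v_j|^{2s}v_j^{\otimes2(\ell-s)}\big|^2=O(\mathbb E|\langle v_j,v_j^*\rangle|).$$

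So all contractions vanish in probability, also after removing entries with repeated indices.

For $\ell\ge2$, each influence is at most $\ell\,|T^\circ\otimes_{\ell-1}T^\circ|$. For $\ell=1$, the influences vanish because $\mathbb E\sum_i(T_1(v))_i^4=O(1/C)$.

These conditions concern one function at a time, so they hold under every coupling. Along any deterministic sequence satisfying them, pass to a subsequence with convergent Gram matrix. The two cited results and the Cramér–Wold device give joint Gaussian convergence. This proves (c) for the $F_\ell(v)$, and (a) extends it to $f$. ∎

### A.3. Proof of Lemma 2

For any observation $Z$, independence of the kernels gives $\sum_cI(X_{jc};Z)\le I(w_j;Z)$. Concavity of $q$ and Cauchy–Schwarz then give, for every vector-valued $\phi$,

$$\big(\mathbb E\langle w_j,\phi(Z)\rangle\big)^2\le q\big(I(w_j;Z)/C\big)\ \mathbb E|\phi(Z)|^2.\tag{5}$$

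Define $r_j^<=I(w_j;S,w_{<j})/C$, and define $r_j^>$ with $w_{>j}$ instead. By the chain rule, each family sums to $I(W;S)/C\le rk$.

Put $y_{ij}=\mathbb E[m_j\mid w_i]$ and $s_{ij}=\mathbb E|y_{ij}|^2$. For fixed $j$, the $y_{ij}$ are projections of $m_j$ onto mutually orthogonal subspaces. Moreover $Q_{ij}=\mathbb E\langle w_i,m_j\rangle=\mathbb E\langle w_i,y_{ij}\rangle$. Hence

$$\sum_is_{ij}\le Q_{jj},\qquad Q_{ij}^2\le s_{ij}.$$

Rows and columns with $Q_{jj}=0$ contribute nothing to the claim, so we only estimate the others. Apply (5) with $Z=(S,w_{<j})$ and $\phi=m_j-\sum_{i<j}y_{ij}$:

$$q(r_j^<)\ge\frac{Q_{jj}^2}{Q_{jj}-\sum_{i<j}s_{ij}}.\tag{6}$$

The denominator is at least $s_{jj}>0$. The same bound holds in the reverse order.

**Case $p\ge4$.** Let $r_j=(r_j^<+r_j^>)/2$ and

$$\kappa_j=\sup_{n\in\{1,2,\dots\}}n^{-1/4}q(nr_j).$$

Since $g(n^{-1/4}t)\le g(t)/n$ for $t\in[0,1]$, and $\Gamma(nr_j)\le n\Gamma(r_j)$, we have

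$$g(\kappa_j)\le\Gamma(r_j).\tag{7}$$

Put $\theta_{ij}=s_{ij}/Q_{jj}$ and $\tau_j=Q_{jj}/\kappa_j$. Average (6) over the two orders, using concavity of $q$ and convexity of $t\mapsto1/(1-t)$. This gives $\kappa_j\ge q(r_j)\ge Q_{jj}/(1-\frac12\sum_{i\ne j}\theta_{ij})$. Therefore

$$\tau_j\le1,\qquad\sum_{i\ne j}\theta_{ij}\le2(1-\tau_j).\tag{8}$$

We next turn a correlation $Q_{ij}$ into a description of $w_i$ alone. Given $w_i$, draw $S_1,\dots,S_n$ independently from the conditional law of $S$. Then $I(w_i;S_1,\dots,S_n)\le nI(w_i;S)\le nCr_i$. The average $\phi=n^{-1}\sum_tm_j(S_t)$ satisfies

$$\mathbb E\langle w_i,\phi\rangle=Q_{ij},\qquad\mathbb E|\phi|^2=Q_{jj}\,\frac{1+(n-1)\theta_{ij}}n.$$

Set $u_{ij}=|Q_{ij}|/\sqrt{\kappa_i\kappa_j}$. By (5) and $q(nr_i)\le n^{1/4}\kappa_i$,

$$u_{ij}^4\le\tau_j^2\,\inf_n n^{-3/2}\big(1+(n-1)\theta_{ij}\big)^2\le2\tau_j^2\theta_{ij}.\tag{9}$$

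To verify the last step, write $\theta=\theta_{ij}$.

- If $\theta\ge1/2$, take $n=1$.
- If $1/3\le\theta\le1/2$, take $n=3$. The convex function $3^{-3/2}(1+2\theta)^2$ is below $2\theta$ at both endpoints.
- If $0<\theta<1/3$, take $n=\lceil1/\theta\rceil\ge4$. The expression is at most $4n^{-3/2}\le2\theta$.
- If $\theta=0$, let $n\to\infty$.

Since $u_{jj}=\tau_j$, (8) and (9) give

$$\sum_iu_{ij}^4\le\tau_j^4+4\tau_j^2(1-\tau_j)=\big(\tau_j(2-\tau_j)\big)^2\le1.$$

The matrix $(u_{ij})$ is symmetric, and $u_{ij}\le1$ because $Q_{ij}^2\le Q_{ii}Q_{jj}$. For every $\ell\ge4$ we obtain

$$\sum_{i,j}|Q_{ij}|^\ell\le\sum_{i,j}u_{ij}^4\,\frac{\kappa_i^\ell+\kappa_j^\ell}2\le\sum_j\kappa_j^\ell.$$

Multiply by $c_\ell^2$ and sum. By (7) and Jensen's inequality, the result is at most $\sum_j\Gamma(r_j)\le k\Gamma(r)$.

**Case $p=3$.** Order the filters at the outset so that $Q_{jj}$ is nondecreasing. Fix $j$, and write $t=Q_{jj}$, $z=q(r_j^<)$ and $u=z-t$. By (6), $\sum_{i<j}Q_{ij}^2\le\sum_{i<j}s_{ij}\le u$. Also $|Q_{ij}|\le t$ for $i<j$. With $M=\max(z,2/3)$,

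$$Mz^2=M(t^2-tu+u^2)+3Mtu\ge t^3+u^3+2tu.$$

Hence, for every $\ell\ge3$,

$$Q_{jj}^\ell+2\sum_{i<j}|Q_{ij}|^\ell\le t^{\ell-3}(t^3+2tu)\le z^\ell\max\Big(1,\frac2{3z}\Big).$$

Multiply by $c_\ell^2$ and sum over $\ell$. By (2), the result is at most $\Gamma(r_j^<)$. Summing over $j$ and applying Jensen's inequality completes the proof. ∎

### A.4. Proof of Lemma 3

Each of $W,W'$ has the original product law. Put $O_{ij}=\langle w_i,w_j'\rangle$. By Lemma 1(b) and Cauchy–Schwarz, the cheap degrees contribute at most $V-g(1)+o_{\mathbb P}(1)$ to $\langle f,f'\rangle$. Since $\sum a_j=0$, we have $\langle T_\ell(w),T_\ell(w')\rangle=k^{-1}\sum_{i,j}a_ia_jO_{ij}^\ell$. By Lemma 1(a) and the estimate on $T-T^\circ$, it suffices to prove for each fixed $L$ that

$$\frac1k\sum_{i,j}a_ia_j\,g_L(O_{ij})\le\Gamma(r)+o_{\mathbb P}(1).\tag{10}$$

Fix $0<\varepsilon\le1/2$. Using a Lipschitz cutoff, write $g_L=g_{\rm s}+g_{\rm b}$ on $[-B^2,B^2]$. Here $g_{\rm b}$ is Lipschitz and vanishes on $[-\varepsilon,\varepsilon]$, while

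$$|g_{\rm s}(t)|\le g(1)|t|^p\,\mathbf 1_{|t|\le2\varepsilon}\le2\varepsilon g(1)t^2.\tag{11}$$

**Step 1: small overlaps.** Let $\mathcal W$ be the set of the $N^C$ possible filters. For fixed $v\in\mathcal W$, Hoeffding's inequality shows that $\xi=\langle w_i,v\rangle$ satisfies

$$\mathbb P(|\xi|>t)\le2e^{-Ct^2/(2B^4)}.\tag{12}$$

Take $\beta=C/(8B^4g(1)\varepsilon)$, so that $\beta|g_{\rm s}(\xi)|\le C\xi^2/(4B^4)$. By (11) and (12), $\mathbb E[g_{\rm s}(\xi)^2e^{\beta|g_{\rm s}(\xi)|}]=O(C^{-p})$. Use $e^y\le1+y+y^2e^{|y|}/2$, independence of the filters, and $\sum a_i=0$ to obtain

$$\mathbb E\exp\Big(\pm\beta\sum_ia_ig_{\rm s}(\langle w_i,v\rangle)\Big)\le\exp\big(O(k\beta^2C^{-p})\big).$$

Bounding a maximum by the logarithm of a sum of exponentials gives

$$\mathbb E\max_{v\in\mathcal W}\Big|\sum_ia_ig_{\rm s}(\langle w_i,v\rangle)\Big|\le\frac{\ln(2N^C)+O(k\beta^2C^{-p})}\beta=O(\varepsilon)+o(1),$$

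because $k=o(C^{p-1})$. Every $w_j'$ lies in $\mathcal W$. So the contribution of $g_{\rm s}$ to (10) has expected absolute value $O(\varepsilon)+o(1)$.

**Step 2: large overlaps are sparse.** Fix an integer $M>2B^4\varepsilon^{-2}\ln N$. By (12), the probability that some $v\in\mathcal W$ has $|\langle w_i,v\rangle|>\varepsilon$ for $M$ different indices is at most

$$N^C\big(2ke^{-C\varepsilon^2/(2B^4)}\big)^M\to0.$$

The same holds for $W'$. Thus, with probability tending to one, each row and column of $O$ has at most $M$ entries exceeding $\varepsilon$ in absolute value.

**Step 3: fixing the overlaps.** Sample $n_0=\lceil\sqrt C\rceil$ channels uniformly with replacement, independently of everything else. Let $U$ consist of their indices and of all kernels of $W$ and $W'$ in these channels. Given $(S,U)$, the arrays $W$ and $W'$ remain independent, because each is conditioned only on its own entries.

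The sampled channels give an unbiased estimate $\hat O_{ij}$ of each $O_{ij}$. By Hoeffding's inequality, $\mathbb E\max_{i,j}|O_{ij}-\hat O_{ij}|=O(\sqrt{\ln k/n_0})$. Since $\hat O$ is a function of $U$,

$$\Delta:=\max_{i,j}\big|O_{ij}-\mathbb E[O_{ij}\mid U]\big|\quad\text{satisfies}\quad\mathbb E\Delta\to0.$$

**Step 4: restoring the product law.** We have $I(W;U)\le2kn_0\log_2N=o(kC)$. Marton's inequality [13] states that a law $\pi$ on $n$ coordinates can be coupled with a product law $\nu$ so that the expected fraction of differing coordinates is at most $\sqrt{\mathrm{KL}(\pi\|\nu)/(2n)}$, with the divergence in nats.

Apply this for each value of $U$ to generate $\tilde W$ from $(W,U)$. Generate $\tilde W'$ from $(W',U)$ likewise, with independent randomness. Then:

- given $U$, each of $\tilde W,\tilde W'$ has the original product law;
- given $(S,U)$, they are independent;
- the quantities $e_i=\mathbb E[|w_i-\tilde w_i|\mid U]$ and $e_i'=\mathbb E[|w'_i-\tilde w'_i|\mid U]$ satisfy $k^{-1}\sum_i\mathbb E(e_i+e_i')\to0$.

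Define $G_{ij}=\mathbb E[\langle\tilde w_i,\tilde w_j'\rangle\mid U]$, so that

$$|O_{ij}-G_{ij}|\le\Delta+B(e_i+e_j').$$

Given $U$, each of the families $(\tilde w_i)$ and $(\tilde w_j')$ is orthonormal in $L^2$. By Bessel's inequality, each row and column of $G$ has sum of squares at most one. In particular, it has at most $\varepsilon^{-2}$ entries exceeding $\varepsilon$ in absolute value. On the event of Step 2,

$$\frac1k\sum_{i,j}|g_{\rm b}(O_{ij})-g_{\rm b}(G_{ij})|\le\operatorname{Lip}(g_{\rm b})\,(M+\varepsilon^{-2})\Big(\Delta+\frac Bk\sum_i(e_i+e_i')\Big)=o_{\mathbb P}(1).$$

By (11), we also have $k^{-1}\sum_{i,j}|g_{\rm s}(G_{ij})|\le2\varepsilon g(1)$.

**Step 5: applying Lemma 2.** Fix a value of $U$ and work under the conditional law. Regard $m_i=\mathbb E[\tilde w_i\mid S]$ and $m_j'=\mathbb E[\tilde w_j'\mid S]$ as elements of the Hilbert space of vector-valued functions of $S$. Let $Q,Q'$ be the Gram matrices of the two families. By conditional independence, $G_{ij}$ is the inner product of $m_i$ and $m_j'$. In the $\ell$-th tensor power of this space,

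$$\sum_{i,j}a_ia_jG_{ij}^\ell=\Big\langle\sum_ia_im_i^{\otimes\ell},\ \sum_ja_j(m_j')^{\otimes\ell}\Big\rangle\le\frac12\sum_{i,j}\big(|Q_{ij}|^\ell+|Q'_{ij}|^\ell\big).$$

The message still takes at most $2^{rkC}$ values, so Lemma 2 applies to both $Q$ and $Q'$. Therefore $k^{-1}\sum_{i,j}a_ia_jg_L(G_{ij})\le\Gamma(r)$ for every value of $U$.

Combine this with Steps 1 and 4 and Markov's inequality. The left side of (10) exceeds $\Gamma(r)+O(\sqrt\varepsilon)$ with probability at most $O(\sqrt\varepsilon)+o(1)$. Letting $\varepsilon\to0$ proves (10). ∎

### A.5. Proof of Theorem 1

We use Sheppard's formula: two centred jointly Gaussian variables with correlation $\rho$ have different signs with probability $\arccos(\rho)/\pi$.

**Upper bounds.** For a filter in group $i$, the law of large numbers over blocks gives $|\hat w_j|^2\to q_i$ and $\langle w_j,\hat w_j\rangle\to q_i$. The limits agree because $\hat w_j$ is a conditional expectation. By Lemma 1(a,b), both $\|f^*\|^2$ and $\langle f,f^*\rangle$ converge in $L^1$ to

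$$V^*=V-g(1)+\lambda g_L(q_1)+(1-\lambda)g_L(q_2).$$

Thus $\mathbb E\|f-f^*\|^2\to V-V^*$. By Lemma 1(c), the label disagreement tends to $\pi^{-1}\arccos\sqrt{V^*/V}$.

A least concave majorant in one variable is a supremum over two-point mixtures. Together with the continuity of $q$, this lets us choose the parameters so that $V^*$ is arbitrarily close to $V-D(r)>0$, with the index rate strictly below $r$.

For each cheap degree, round $T_\ell(w)$ to a $\delta_C$-net of the radius-2 ball of symmetric tensors. This takes $O(C^\ell\log(1/\delta_C))=o(kC)$ bits if $\delta_C\to0$ slowly enough. By (4), $|T_\ell(w)|^2\to1$ in $L^2$, so the rounding error vanishes in $L^2$. It affects neither limit.

**Lower bound for the logit.** The best decoder is $\mathbb E[f\mid S]$. Its error is $\mathbb E\|f\|^2-\mathbb E\langle f,f'\rangle$, with $f'$ as in Lemma 3. Since $\|f\|^2\to V$ in $L^1$, the variables $\langle f,f'\rangle$ are uniformly integrable. Lemma 3 now gives $\liminf D_C(r)\ge D(r)$.

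**Lower bound for the label.** Fix $n$, and draw $f^1,\dots,f^n$ independently from the posterior given $S$. Every classifier satisfies

$$1-2\,\mathbb P(\hat y_S(x)\ne\operatorname{sign}f(x))\le\mathbb E\Big|\frac1n\sum_{s=1}^n\operatorname{sign}f^s(x)\Big|.\tag{13}$$

Put $\rho=1-D(r)/V$. By Lemmas 1 and 3, every subsequential limit of $(f^s(x))_{s\le n}$ is a mixture of centred Gaussians with variances $V$ and pairwise correlations at most $\rho$.

Kahane's form of Slepian's inequality [18, Thm. 3.11] states that raising the off-diagonal covariances of a centred Gaussian vector cannot decrease $\mathbb E\Phi$, if $\Phi$ has bounded derivatives up to order two and nonnegative mixed second derivatives. Apply it to

$$\Phi(y)=\Big(\eta^2+\big(n^{-1}\textstyle\sum_s\tanh(y_s/\eta)\big)^2\Big)^{1/2},$$

and let $\eta\to0$. It follows that every limit of the right side of (13) is at most its value for $y_s=\sqrt\rho\,\gamma_0+\sqrt{1-\rho}\,\gamma_s$, where the $\gamma_s$ are independent standard normals.

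Given $\gamma_0$, the signs of the $y_s$ are independent, and their mean has the sign of $\gamma_0$. That value is therefore at most

$$\mathbb E[\operatorname{sign}\gamma_0\,\operatorname{sign}y_1]+n^{-1/2}=\frac2\pi\arcsin\sqrt\rho+n^{-1/2}.$$

Letting $n\to\infty$ gives $\liminf\mathcal E_C(r)\ge\pi^{-1}\arccos\sqrt\rho=\pi^{-1}\arcsin\sqrt{D(r)/V}$. ∎

### A.6. Proof of Property 2

The sign activation has only odd degrees, so we may assume $p=3$. Then $g(q)=\frac2\pi(\arcsin q-q)$, and $g(2/3)/g(1)=0.1104\ldots<1/9$. Since $g(q)/q^3$ is increasing,

$$\frac2{3q}\,g(q)\le g(1)\,\frac{q^2}4\qquad(0<q\le2/3).\tag{14}$$

Let $q=q(r)\in(0,2/3)$. Binary kernels have $B=1$, so (3) gives $r\ge\Psi(q)$. For any observation $Z$, subadditivity of entropy and convexity of $\Psi$ give

$$H(X\mid Z)\le9\big(1-\Psi(\mathbb E|\mathbb E[X\mid Z]|^2)\big).$$

Hence $H\le r+9(1-\Psi(q))$. The chord from the origin to $(H,g(1))$ now yields

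$$\frac{\Gamma(r)}{g(1)}\ge\frac rH\ge\frac{\Psi(q)}{9-8\Psi(q)}.$$

By (14), it remains to show $\Psi(q)(4+8q^2)\ge9q^2$. The series for $\Psi$ gives $\Psi(q)\ge0.72q+0.12q^2$, so it suffices that

$$2.88-8.52q+5.76q^2+0.96q^3\ge0.$$

The tangent to $q^3$ at $2/3$ gives $0.96q^3\ge1.28q-0.57$. The left side is thus at least $2.31-7.24q+5.76q^2$, which is positive because its discriminant is negative. ∎

### A.7. Proof of Corollary 1

For uniform kernels, the entropy bound above, with $K^2$ in place of 9, gives $r\ge K^2\Psi(q(r))$. Independent binary symmetric channels attain equality. So $\Psi(q(r))=R$ for $R\le1$.

Both $g/g(1)$ and $\Psi$ are probability generating functions. We compare the tails of the corresponding laws at an integer $n$. For $n\le p$, the tail of $g/g(1)$ equals one. For $n\ge3$, the tail of $\Psi$ is at most

$$\frac1{\ln2}\sum_{m\ge n}\frac1{4m(m-1)}<\frac{0.37}{n-1}.$$

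The coefficient of $t^\ell$ in $\arcsin t$, for $\ell=2j+1$, is $\binom{2j}j4^{-j}/\ell\ge\ell^{-2}$. Also $g(1)\le\frac2\pi(\frac\pi2-1)$. For $n\ge p$, the tail of $g/g(1)$ is therefore at least

$$\frac1{\pi/2-1}\sum_{\ell\ge n,\ \ell\text{ odd}}\frac1{\ell(\ell+2)}\ge\frac{0.86}{n+1}>\frac{0.37}{n-1}.$$

The first law stochastically dominates the second, and the two differ. Hence $g(q)<g(1)\Psi(q)$ for $0<q<1$, with equality at both endpoints. This gives $\Gamma(r)=g(1)R$ and $r_*=K^2$. When $p=3$, condition (2) follows from (14) and $q^2/4\le\Psi(q)$. ∎

## B. Discussion and Limitation

**Scope of the model.** We treat one hidden layer on one receptive field, with independent kernels, and measure fidelity to the given network. Trained kernels can be dependent, and a retrained model can solve the same task while computing a different function. Theorem 1 therefore does not bound the ImageNet accuracies in [1]. Our optimal codewords are also centroids spanning several channels, which is a broader format than single binary kernels.

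**Cases left open.** The theorem excludes critical widths $k\asymp C^{\ell-1}$ with $c_\ell\ne0$, and it excludes $p=2$. For ReLU, it thus covers every kernel distribution at noncritical widths $k\gg C$, but not narrower networks. When $p=3$, we do not know whether (2) can be dropped for arbitrary $\mu$ and $\sigma$. Without it the upper bounds remain valid, and the lower bounds hold with $\Gamma$ replaced by the least concave majorant of $g(q(r))\max\{1,2/(3q(r))\}$.
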